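# Split, but no weaker: when mixed SOCP-SDP relaxations match the SDP bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The mixed SOCP-SDP relaxations of Burer, Kim and Kojima split each Hessian of a quadratically constrained quadratic program (QCQP) into a positive semidefinite part and a block-diagonal part. We ask when this can be done at no cost. For QCQPs over the unit box and a fixed partition of the variables, we determine all families of Hessians for which the supremum of the mixed bound over all splittings equals the SDP bound, whatever the linear terms, the right-hand sides and the diagonal blocks of the objective. The off-diagonal parts of the Hessians must be nonnegative multiples of one matrix on every pair of blocks, and also on every set of blocks on which their sum is 2-connected, unbalanced and free of nontrivial rank-one cuts. The criterion covers any number of constraints and any block sizes, and it can be tested in polynomial time. It is not determined by the sign pattern of the data.

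**Keywords** Nonconvex quadratic programming · Semidefinite programming · Difference of convex · Signed graphs · Split decomposition

## 1 Introduction

A common way to relax a nonconvex QCQP is to convexify its quadratic functions one at a time. Burer, Kim and Kojima [4] do so relative to a partition of the variables. Each Hessian is written as a positive semidefinite matrix plus a block-diagonal one, and only the diagonal blocks are lifted. The result is a mix of second-order cone programming (SOCP) and semidefinite programming (SDP), with a bound no stronger than that of the full SDP.

The bound can deteriorate for two reasons. The splittings may be poorly chosen, which is the issue that the minimal elements of [4] address. It may also be that no splittings are good, because the functions are treated separately. This second loss depends on how the Hessians interact, and to our knowledge the cases in which it vanishes have not been determined.

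In this paper, we determine them. The answer (Theorem 1) involves signs and cut vertices, as the literature on exact relaxations would suggest. It also involves the cuts across which the sum of the Hessians has rank one. Such cuts allow lossless families that no sign condition detects, and we prove that there are no further exceptions. The main step is a rigidity property of the kernels of positive semidefinite splittings (Proposition 3).

The result has limits. It concerns the supremum over all splittings, and it does not say that the fast procedure of [4] approaches this supremum. It also concerns all instances with given Hessians, up to the diagonal blocks of the objective, so a particular instance may have no gap even when the criterion fails.

### 1.1 Notation

We write $\mathbb S^n$ for the real symmetric matrices, $M\bullet N:=\operatorname{trace}(M^TN)$, $e$ for the all-ones vector and $e_j$ for the unit vectors. A partition $\mathcal C=\{C_1,\dots,C_r\}$ of $[n]:=\{1,\dots,n\}$ is fixed, and "block diagonal" refers to it. The *scalar case* is the case $r=n$.

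The $(C_j,C_k)$ block of $M$ is $M^{jk}$, and $x_j$ is the $C_j$ part of a vector $x$. For $S,R,U\subseteq[r]$ we define $M^{SR}$ and $x_S$ likewise, and $M[U]$ is $M^{UU}$ with the inherited partition. We abbreviate $U\cup\{j\}$ to $U+j$. The graph $G(M)$ on $[r]$ has an edge $jk$ whenever $j\ne k$ and $M^{jk}\neq O$. A 2-connected graph has at least three vertices.

## 2 The problem and existing techniques

Let $q_i(x):=x^TA_ix+a_i^Tx+\alpha_i$ with $A_i\in\mathbb S^n$ for $i=0,\dots,m$, and consider

$$\min\{q_0(x):\ q_i(x)\le0\ (i=1,\dots,m),\ x\in[0,1]^n\}.\tag{1}$$

With $L_i(x,X):=A_i\bullet X+a_i^Tx+\alpha_i$, the SDP bound is

$$v_{\rm SDP}:=\min\{L_0(x,X):\ L_i(x,X)\le0\ (i\ge1),\ \operatorname{diag}(X)\le x,\ X\succeq xx^T\}.\tag{2}$$

Following [4], a *splitting* of $M$ is an element of

$$\mathcal F(M):=\{B\succeq O:\ M-B\text{ is block diagonal}\}.$$

Given $B_i\in\mathcal F(A_i)$, the mixed relaxation replaces each $L_i$ in (2) by

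$$h_i:=(A_i-B_i)\bullet X+x^TB_ix+a_i^Tx+\alpha_i.\tag{3}$$

Only the diagonal blocks of $X$ appear in (3), so $X\succeq xx^T$ reduces to $X^{kk}\succeq x_kx_k^T$ for all $k$ [4, Proposition 3]. Let $f(B_0,\dots,B_m)$ be the optimal value, and let $v_{\mathcal C}$ be the supremum of $f$ over all splittings. Since $h_i\le L_i$, we have $v_{\mathcal C}\le v_{\rm SDP}$.

**Definition** The family $(A_0,\dots,A_m)$ is *lossless* if $v_{\mathcal C}=v_{\rm SDP}$ for all $a_i$, all $\alpha_i$ and all choices of the diagonal blocks of $A_0$.

Several special cases are understood. When the constraints are separable, optimizing a diagonal perturbation of the objective recovers an SDP bound; see [2, 13] for binary problems and [7, 12] for extensions. With general quadratic constraints, Anstreicher [1] shows that SDP-based relaxations dominate diagonal and other difference-of-convex underestimators. Zheng et al. [16] express the best decomposition within certain classes as an SDP, and Proposition 1 below is in the same spirit.

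Kim and Kojima [10] and Sojoudi and Lavaei [15] give sign conditions under which SOCP and SDP relaxations are both exact for the QCQP itself. Kojima et al. [11] combine local exactness results across cliques that share at most one vertex. These are sufficient conditions for exactness, whereas we seek a necessary and sufficient condition for two relaxations to agree. The closest polyhedral analogue is the description by cycle signs of when term-by-term McCormick relaxation gives the convex hull of a bilinear function [3].

## 3 Lossless families

### 3.1 A simple case

In the scalar case, think of $X-xx^T$ as the Gram matrix of vectors $v_1,\dots,v_n$. The mixed relaxation remembers only their lengths, so each function may choose the directions that suit it. Section 3.2 shows that a family is lossless exactly when, for all lengths, one choice of directions suits every function.

For the forms $x_1x_2$ and $x_1x_3+x_2x_3$, this is impossible, since three nonzero vectors cannot be pairwise opposite. One might guess that such a sign conflict always spoils a 2-connected graph shared by several functions. It does not.

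*Example 3.1* Let

$$x^TA_0x=-x_1x_2,\qquad x^TA_1x=x_3x_4-(x_1+x_2)(x_3+x_4).$$

The graph is complete, and the triangles $134$ and $234$ have conflicting signs. Yet for any $v_3,v_4$, pointing both $v_1$ and $v_2$ along $v_3+v_4$ (or in any common direction, if this vector is zero) is optimal for both forms. So the family is lossless. The reason is that $\{1,2\}$ interacts with $\{3,4\}$ through a matrix of rank one. If the coefficient of $x_2x_4$ is changed from $-1$ to $-2$, all signs stay the same, but Theorem 1 shows that the family is no longer lossless.

### 3.2 The best splittings

Let $\mathcal Z$ be the cone of block-diagonal positive semidefinite matrices. For $Z\in\mathcal Z$, define

$$\mathcal Y(Z):=\{Y\succeq O:\ Y^{kk}=Z^{kk}\ \forall k\},\qquad\phi_M(Z):=\min_{Y\in\mathcal Y(Z)}M\bullet Y.$$

The function $\phi_M$ is convex and positively homogeneous. It is continuous because $\mathcal Y(Z)=Z^{1/2}\mathcal Y(I)Z^{1/2}$. The dual SDP is strictly feasible, so

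$$\phi_M(Z)=\sup_{B\in\mathcal F(M)}(M-B)\bullet Z,\tag{4}$$

and the supremum is attained when $Z\succ O$.

Optimizing the splittings turns out to give each function its own copy of the off-diagonal blocks.

**Proposition 1** *The value $v_{\mathcal C}$ equals the optimal value of the SDP*

$$\begin{array}{ll}\text{minimize}&L_0(x,X_0)\\ \text{subject to}&L_i(x,X_i)\le0\quad(i=1,\dots,m),\qquad\operatorname{diag}(X_0)\le x,\\ &X_i\succeq xx^T,\quad X_i^{kk}=X_0^{kk}\quad(i=0,\dots,m;\ k=1,\dots,r).\end{array}\tag{5}$$

*Proof* Let $\Omega$ be the compact convex set of pairs $(x,W)$ with $W$ block diagonal, $\operatorname{diag}(W)\le x$ and $W^{kk}\succeq x_kx_k^T$. Let $Z\in\mathcal Z$ have blocks $W^{kk}-x_kx_k^T$. Then $h_i=q_i(x)+(A_i-B_i)\bullet Z$. By (4), the supremum of $h_i$ over $B_i$ is $g_i:=q_i(x)+\phi_{A_i}(Z)$. This is the minimum of $L_i(x,X_i)$ over all $X_i\succeq xx^T$ with the diagonal blocks of $W$.

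By the minimax theorem [14], a minimum over $\Omega$ commutes with a supremum over a convex set when the function is continuous and convex on $\Omega$ and affine in the other argument. With $\lambda\ge0$ and $\lambda_0=1$, three applications give

$$v_{\mathcal C}=\sup_B\sup_\lambda\min_\Omega\sum_i\lambda_ih_i=\sup_\lambda\min_\Omega\sum_i\lambda_ig_i=\min_\Omega\sup_\lambda\sum_i\lambda_ig_i.$$

The last expression is the value of (5). □

From now on, $A:=A_0+\dots+A_m$.

**Proposition 2** *The following are equivalent:*

(i) *$(A_0,\dots,A_m)$ is lossless;*

(ii) *for every $Z\in\mathcal Z$, some $Y\in\mathcal Y(Z)$ minimizes all the functions $A_i\bullet Y$ over $\mathcal Y(Z)$;*

(iii) *$\mathcal F(A)=\mathcal F(A_0)+\dots+\mathcal F(A_m)$.*

*If they fail, then $v_{\mathcal C}<v_{\rm SDP}$ for a strictly feasible instance of* (1).

*Proof* We always have $\sum_i\phi_{A_i}\le\phi_A$, and (ii) says that equality holds on $\mathcal Z$. Both sets in (iii) consist of matrices with the off-diagonal blocks of $A$. Both are convex and stable under adding elements of $\mathcal Z$. Both are closed, since a finite sum of closed sets of positive semidefinite matrices is closed. So they are equal if and only if $B\bullet Z$ has the same infimum over them for each $Z\in\mathcal Z$. By (4), this is (ii).

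Under (ii), all the $X_i$ in a feasible point of (5) can be replaced by $xx^T+Y$, where $Y$ is a common minimizer. This gives (i), because (ii) does not depend on the diagonal blocks of $A_0$.

Suppose (ii) fails. By continuity and scaling, there is $Z\succ O$ with $\operatorname{diag}(Z)\le e/4$ and $\sum_i\phi_{A_i}(Z)<\phi_A(Z)$. Let $B$ attain (4) for $M=A$. After adding $B-A$ to $A_0$, we have $A\succeq O$ and $\phi_A(Z)=0$, so that $\gamma:=-\sum_i\phi_{A_i}(Z)>0$. With $y:=x-e/2$, set

$$q_i(x):=y^TA_iy+\theta_ie_1^Ty-\phi_{A_i}(Z),\qquad\theta_1=\dots=\theta_m=\theta,\quad\theta_0=-m\theta.$$

Let $Y_i$ attain $\phi_{A_i}(Z)$. Then $x=e/2$ and $X_i=xx^T+Y_i$ are feasible for (5) with value $0$. On the other hand, every feasible point of (2) has

$$L_0\ge\sum_iL_i=y^TAy+A\bullet(X-xx^T)+\gamma\ge\gamma.$$

Hence $v_{\mathcal C}\le0<v_{\rm SDP}$. For large $\theta$, the point $x=e/2-e_1/4$ is strictly feasible for (1). □

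### 3.3 The characterization

We need four notions for a partitioned matrix $M$.

- $M$ is *balanced* if there are vectors $\ell_j$ and scalars $c_{jk}\ge0$ with $M^{jk}=-c_{jk}\ell_j\ell_k^T$ for all $j\ne k$.
- A *join* of $M$ is a bipartition $(S,R)$ of $[r]$ with $|S|,|R|\ge2$ and $\operatorname{rank}(M^{SR})\le1$.
- $M$ is *prime* if $G(M)$ is 2-connected and $M$ has no join.
- A set $U\subseteq[r]$ is a *core* of $M$ if $M[U]$ is prime and not balanced.

In the scalar case, call a cycle *negative* if the product of the numbers $-M_{jk}$ along it is negative. Balance then means that there is no negative cycle, which is Harary's notion [9]. Joins are a matrix version of Cunningham's graph splits [6].

**Theorem 1** *The family $(A_0,\dots,A_m)$ is lossless if and only if both of the following hold.*

(a) *For all $j\ne k$ and all $i$, there is $t_i(jk)\ge0$ with $A_i^{jk}=t_i(jk)A^{jk}$.*

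(b) *For every core $U$ of $A$, each $t_i$ is constant on the edges of $G(A[U])$.*

In Example 3.1, the cores are $\{1,3,4\}$ and $\{2,3,4\}$, and all their edges belong to $A_1$. After the coefficient is changed, $\{1,2,3,4\}$ is a core, and (b) fails.

The theorem also gives a unique finest way to cut a single quadratic form into pieces that can be split separately without loss. Put two edges of $G(A)$ in the same class if they lie in a common core, and take the transitive closure. The lossless families with sum $A$ are exactly those whose off-diagonal parts are nonnegative combinations of the restrictions of $A$ to these classes.

If every off-diagonal block of $A$ has rank at least two, there is only one class. A lossless family then has, up to nonnegative multiples, just one off-diagonal part.

### 3.4 Necessity

We first reduce to the scalar case. For $U\subseteq[r]$ and nonzero vectors $u_j\in\mathbb R^{C_j}$ $(j\in U)$, let $M\langle u\rangle$ be the matrix with entries $u_j^TM^{jk}u_k$, partitioned into singletons.

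**Lemma 1** *If $(A_i)$ is lossless, then so is every family $(A_i\langle u\rangle)$, and* (a) *holds.*

*Proof* Take $Z^{jj}=z_ju_ju_j^T$ for $j\in U$, and $Z^{jj}=O$ otherwise. The nonzero blocks of the members of $\mathcal Y(Z)$ are $Y^{jk}=y_{jk}u_ju_k^T$, where $(y_{jk})$ is any positive semidefinite matrix with diagonal $z$. So property (ii) is inherited.

Now let $U=\{j,k\}$ and $z=e$, so that $y_{jk}$ ranges over $[-1,1]$. By (ii), no two of the numbers $\beta_i:=u_j^TA_i^{jk}u_k$ have opposite signs. Hence $\beta_i$ lies between $0$ and $\beta:=u_j^TA^{jk}u_k$. If $A^{jk}=O$, then (a) follows.

Otherwise, for fixed $u_k$, the linear form $\beta_i$ vanishes wherever $\beta$ does. So $\beta_i/\beta$, where defined, does not depend on $u_j$, and likewise it does not depend on $u_k$. Any two points with $\beta\ne0$ are linked by changing $u_k$, then $u_j$, then $u_k$, while keeping $\beta\neq0$. The ratio is therefore a nonnegative constant. □

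**Lemma 2** *If $M$ is prime and not balanced, then for some $u=(u_1,\dots,u_r)$ the matrix $M\langle u\rangle$ has graph $G(M)$, is prime, and has a negative cycle.*

*Proof* Call $u$ generic if $G(M\langle u\rangle)=G(M)$. The generic $u$ form the complement of a proper algebraic set.

Suppose no generic $u$ gives a negative cycle. Two edges $jk$ and $jl$ lie on a common cycle. Fixing a generic $u$ and varying $u_j$, we see that the product of the linear forms $u_j^TM^{jk}u_k$ and $u_j^TM^{jl}u_l$ does not change sign. So $M^{jk}u_k$ and $M^{jl}u_l$ are parallel for all generic $u$. It follows that the nonzero off-diagonal blocks in block row $j$ have a common one-dimensional range, spanned by some $\ell_j$.

Thus $M^{jk}=-c_{jk}\ell_j\ell_k^T$, and the product of the $c_{jk}$ along each cycle is positive. Choosing the signs of the $\ell_j$ along a spanning tree makes all $c_{jk}\ge0$, a contradiction. Hence a nonempty open set of generic $u$ gives a negative cycle.

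It remains to show that no bipartition $(S,R)$ is a join of $M\langle u\rangle$ for all $u$, since each bipartition then excludes only a proper algebraic set. Suppose one is. For $x$ and $y$ each supported on a single block, put $\beta(x,y):=x^TM^{SR}y$. Then

$$\beta(x,y)\beta(x',y')=\beta(x,y')\beta(x',y)$$

whenever $x,x',y,y'$ lie in four different blocks.

By 2-connectivity, two disjoint edges cross the cut. So there are $x',x'',y',y''$ in four different blocks with $\beta(x',y')\beta(x'',y'')\ne0$. By the identity, we can scale them so that all four values of $\beta$ equal $1$. Every $x$ lies in a different block from $x'$ or from $x''$, so the identity gives $\beta(x,y')=\beta(x,y'')$. Similarly $\beta(x',y)=\beta(x'',y)$. One more application gives $\beta(x,y)=\beta(x,y')\beta(x',y)$. Thus $(S,R)$ is a join of $M$, a contradiction. □

The next proposition is the main step. It moves a matrix within a manifold of constant corank, a device familiar from Colin de Verdière's graph parameter [5].

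**Proposition 3** *In the scalar case, let $M$ be prime and have a negative cycle. Suppose $M'\in\mathbb S^n$ is such that, for each $B\in\mathcal F(M)$, there is $B'$ with $M'-B'$ diagonal and $\ker B\subseteq\ker B'$. Then $M'-\tau M$ is diagonal for some $\tau\in\mathbb R$.*

*Proof* *Step 1: splittings of corank two.* A shortest negative cycle has no chord. Label it $1,3,4,\dots,g,2$. After negating some rows and the same columns of $M$ and $M'$, we may assume that $M_{12}>0$ and that the other entries along the cycle are negative.

Let $N:=\{3,\dots,n\}$, and let $H(\delta)$ be $M_{NN}$ with its diagonal replaced by $\delta$. On the set where $H(\delta)\succ O$, define

$$\psi(\delta):=M_{12}-M_{1N}H(\delta)^{-1}M_{N2}.$$

If all coordinates of $\delta$ are large, then $\psi>0$. Suppose instead that only the coordinates off the cycle tend to infinity. Then $\psi$ tends to $M_{12}-\pi/\det H_0$. Here $H_0\succ O$ is the tridiagonal submatrix indexed by $3,\dots,g$, and $\pi$ is the product of the absolute values of the cycle entries other than $M_{12}$. Since $\det H_0$ can be arbitrarily small, $\psi<0$ somewhere.

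From such a point, raise the coordinates one at a time until $\psi\ge0$. In each coordinate $\psi$ is linear-fractional, so it is either constant or has a nowhere vanishing derivative. We therefore reach a point where $\psi=0$ and $\nabla\psi\ne0$.

For each zero $\delta$ of $\psi$, let $B$ have the off-diagonal entries of $M$ and $B_{NN}=H(\delta)$. Choose $B_{11}$ and $B_{22}$ so that the Schur complement of $H(\delta)$ vanishes. Then $B\in\mathcal F(M)$, and $\ker B$ is spanned by the two columns of

$$K:=\begin{pmatrix}I_2\\-H(\delta)^{-1}M_{N,\{1,2\}}\end{pmatrix}.$$

Near the point found above, these $B$ form a smooth manifold $\mathcal M$ of dimension $n-3$. Let $\xi_l^T$ be row $l$ of $K$. The derivative $\partial\psi/\partial\delta_l$ is the product of the two entries of $\xi_l$. So for some $l$, the vectors $\xi_1,\xi_2,\xi_l$ are pairwise linearly independent throughout $\mathcal M$, after shrinking $\mathcal M$ if necessary.

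Fix a point of $\mathcal M$ at which the fewest determinants $\det(\xi_j,\xi_k)$ vanish. By continuity and minimality, the same determinants vanish throughout a neighborhood. Differentiating $BK=O$ at this point in a tangent direction $\dot B=\operatorname{Diag}(d)$ gives

$$\operatorname{Diag}(d)K+B\dot K=O.\tag{6}$$

Multiplying by $K^T$ shows that $d$ lies in $\mathcal D:=\{d:\sum_ld_l\xi_l\xi_l^T=O\}$. Three of the matrices $\xi_l\xi_l^T$ are linearly independent, so $\dim\mathcal D=n-3$. Hence $\mathcal D$ is the whole tangent space.

*Step 2: a claim.* For $\xi_j\ne0$, let $P_j:=\{l:\det(\xi_l,\xi_j)=0\}$. Suppose that $K^Tw=0$ and that $\dot K^Tw$ is a multiple of $\xi_j$ for every tangent direction. We claim that $w=By$ for some $y$ supported on $P_j$.

Since $w\perp\ker B$, we can write $w=Bz$. By (6), $\dot K^Tw=-\sum_ld_lz_l\xi_l$. Hence the vector with entries $z_l\det(\xi_l,\xi_j)$ is orthogonal to $\mathcal D$. This means that there is a quadratic form $\omega$ on $\mathbb R^2$ with

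$$z_l\det(\xi_l,\xi_j)=\omega(\xi_l)\quad\text{for all }l.$$

Taking $l=j$ gives $\omega(\xi_j)=0$, so $\omega(\xi)=(\mu^T\xi)\det(\xi,\xi_j)$ for some $\mu\in\mathbb R^2$. Then $z_l=\mu^T\xi_l$ for $l\notin P_j$, and $y:=z-K\mu$ proves the claim.

*Step 3: each $P_j$ is a singleton.* The vectors $w$ supported on $P_j$ with $K^Tw=0$ form a space of dimension $|P_j|-1$. Along a curve $s\mapsto B(s)$ in $\mathcal M$ through our point, the rows indexed by $P_j$ remain multiples of $\xi_j(s)$. So $K(s)^Tw=\gamma(s)\xi_j(s)$ with $\gamma(0)=0$, and $\dot K^Tw$ is a multiple of $\xi_j$.

By Step 2, every such $w$ equals $By$ with $y$ supported on $P_j$. These $y$ span a space of dimension at least $|P_j|-1$, and the rows of $B$ outside $P_j$ annihilate them. Thus the cut between $P_j$ and its complement has rank at most one.

The complement contains at least two of the three indices from Step 1. Since $M$ has no join, $P_j=\{j\}$. In particular no $\xi_l$ is zero, since such an $l$ would belong to $P_1$. So $P_j=\{j\}$ for every $j$.

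*Step 4: conclusion.* As no row of $K$ vanishes, the equation $B'K=O$ determines the diagonal of $B'$ as a smooth function on $\mathcal M$ near our point. Differentiating gives $\operatorname{Diag}(d')K+B'\dot K=O$ for some $d'$. Hence $w:=B'e_j$ satisfies $K^Tw=0$ and $\dot K^Tw=-d'_j\xi_j$.

By Steps 2 and 3, $B'e_j=\tau_jBe_j$ for some $\tau_j$. Symmetry gives $\tau_j=\tau_k$ on each edge $jk$, and $G(M)$ is connected. So $B'=\tau B$. □

*Proof of necessity in Theorem 1* Lemma 1 gives (a). Let $U$ be a core, and choose $u$ by applying Lemma 2 to $A[U]$. By Lemma 1 and Proposition 2, each $B\in\mathcal F(A\langle u\rangle)$ is a sum of matrices $B_i\in\mathcal F(A_i\langle u\rangle)$. These are positive semidefinite, so $\ker B\subseteq\ker B_i$. Proposition 3, with $M=A\langle u\rangle$ and $M'=A_i\langle u\rangle$, shows that $t_i$ is constant on the edges within $U$. □

### 3.5 Sufficiency

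The proof is an induction that removes one side of a join. Suppose $G(A)$ is 2-connected and $A$ has a join. Choose one, $(S,R)$, with $|S|$ as small as possible, and write

$$A^{SR}=pq^T,\qquad P:=\{j\in S:p_j\ne0\},\qquad Q:=\{k\in R:q_k\ne0\}.$$

The edges across the cut are the pairs in $P\times Q$. Let

$$A^*:=\begin{pmatrix}0&q^T\\q&A^{RR}\end{pmatrix},$$

whose first block is a singleton labeled $*$.

For $j\in P$, the off-diagonal part of $A[R+j]$ arises from that of $A^*$ by replacing $q^T$ with $p_jq^T$. This changes neither the graph, nor the rank of any cut, nor the balance of any principal submatrix. So for $U\subseteq R$, the set $U+j$ is a core of $A$ if and only if $U+*$ is a core of $A^*$. In the same way, the balance and primality of $A[S+k]$ do not depend on $k\in Q$.

**Lemma 3** *For $k\in Q$, the matrix $A[S+k]$ is balanced or prime. Every core of $A$ lies in a set $S+k$ with $k\in Q$ or in a set $R+j$ with $j\in P$.*

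*Proof* If $|S|=2$, then $P=S$ by 2-connectivity. The graph of $A[S+k]$ is then a triangle, in which case the matrix is prime, or a path centered at $k$, in which case it is balanced.

Let $|S|\ge3$. If $G(A[S])$ were disconnected, some proper union $S'$ of its components would have $|S'|\ge2$. Then $S'$ would be a smaller side of a join of $A$. So $k$ is not a cut vertex of $G(A[S+k])$. A cut vertex in $S$ would cut off a set with no neighbor in $R$, contradicting the 2-connectivity of $G(A)$. Finally, if $A[S+k]$ had a join, the side not containing $k$ would be a smaller side of a join of $A$. So $A[S+k]$ is prime.

A core has no join, so it meets $S$ or $R$ in at most one vertex. By connectivity, such a vertex lies in $P$ or $Q$. □

*Proof of sufficiency in Theorem 1* We prove (ii) or (iii) of Proposition 2 by induction on $r$, for families of any size. Conditions (a) and (b) pass to principal submatrices.

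We write $Y\in\mathcal Y(Z)$ in Gram form as $Y^{jk}=V_j^TV_k$, where the $V_j$ have $n$ rows. For any $\ell_j$, the length of $V_j\ell_j$ is fixed by $Z$. Its direction can be chosen freely by multiplying $V_j$ on the left by an orthogonal matrix.

*Case 1: $r\le2$, or $A$ is prime and not balanced.* The off-diagonal part of each $A_i$ is a nonnegative multiple of that of $A$. So any minimizer for $A$ is a common minimizer.

*Case 2: $A$ is balanced.* Each $A_i\bullet Y$ is a constant minus a nonnegative combination of the products $(V_j\ell_j)^T(V_k\ell_k)$. Pointing all the $V_j\ell_j$ in one direction gives a common minimizer.

*Case 3: $r\ge3$ and $G(A)$ is not 2-connected.* There are proper subsets $U_1,U_2$ covering $[r]$, with $|U_1\cap U_2|\le1$, such that every edge lies in one of them. By induction, each has a common minimizer. The two agree on their overlap, so they have a joint positive semidefinite completion [8]. It is a common minimizer.

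In the remaining cases we have a join $(S,R)$ as above. For $j\in P$, let $A^*_{ij}$ be obtained from $A^*$ by replacing $A^{RR}$ with $A_i^{RR}$, and $q_k$ with $t_i(jk)q_k$ for $k\in Q$. Then $\sum_iA^*_{ij}=A^*$. By the correspondence between cores, the family $(A^*_{ij})_i$ satisfies (a) and (b).

*Case 4: $A[S+k]$ is not balanced.* By Lemma 3, the sets $S+k$ with $k\in Q$ are cores. They share an edge inside $S$, so $t_i$ takes a single value $\tau_i$ on all edges meeting $S$, and $\sum_i\tau_i=1$.

Let $B\in\mathcal F(A)$. Since $B\succeq O$, we have $q=B^{RR}w$ for some $w$. Put $\delta:=q^Tw$. The Schur complement $B^{SS}-\delta pp^T$ is positive semidefinite, and

$$B^*:=\begin{pmatrix}\delta&q^T\\q&B^{RR}\end{pmatrix}\in\mathcal F(A^*),\qquad B^*\begin{pmatrix}1\\-w\end{pmatrix}=0.$$

Fix $j\in P$. By induction, $B^*=\sum_iB_i^*$ with $B_i^*\in\mathcal F(A^*_{ij})$. Each $B_i^*$ annihilates the same vector, so its top left entry is $\tau_i\delta$. Define $B_i$ by

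$$x^TB_ix:=\tau_i\,x_S^T(B^{SS}-\delta pp^T)x_S+\begin{pmatrix}p^Tx_S\\x_R\end{pmatrix}^TB_i^*\begin{pmatrix}p^Tx_S\\x_R\end{pmatrix}.$$

Then $B_i\succeq O$, $B_i^{SS}=\tau_iB^{SS}$ and $B_i^{SR}=\tau_ipq^T$. Hence $B_i\in\mathcal F(A_i)$ and $\sum_iB_i=B$. This proves (iii), the reverse inclusion being obvious.

*Case 5: $A[S+k]$ is balanced.* Write $A^{jl}=-c_{jl}\ell_j\ell_l^T$ within $S+k$, with $c_{jl}\ge0$. After negating $p$ and $q$ if necessary, $p_j$ is a positive multiple of $\ell_j$ for every $j\in P$.

By continuity, it suffices to prove (ii) for $Z\succ O$. Put $\sigma_j:=(p_j^TZ^{jj}p_j)^{1/2}$ and $\sigma:=\sum_{j\in P}\sigma_j$. The matrices $(\sigma_j/\sigma)A^*_{ij}$, taken over all $i$ and all $j\in P$, sum to $A^*$ and satisfy (a) and (b). By induction, they have a common minimizer $Y^*$ among the positive semidefinite matrices with diagonal blocks $\sigma^2$ and $Z^{kk}$ $(k\in R)$.

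For $Y\in\mathcal Y(Z)$ and $j\in P$, let $Y_j$ be the Gram matrix of $(\sigma/\sigma_j)V_jp_j$ and the $V_k$ $(k\in R)$. It has the same diagonal blocks as $Y^*$, and

$$A_i\bullet Y=\text{const}-\sum_{j,l\in S,\ j\ne l}t_i(jl)c_{jl}(V_j\ell_j)^T(V_l\ell_l)+\sum_{j\in P}\frac{\sigma_j}{\sigma}A^*_{ij}\bullet Y_j.$$

Take a Gram representation $v_*$, $V_k$ $(k\in R)$ of $Y^*$, and point every $V_j\ell_j$ $(j\in S)$ along $v_*$. Then $Y_j=Y^*$ for all $j\in P$. Every term on the right is thus at its minimum, for every $i$. □

## 4 Applying the criterion

### 4.1 A polynomial-time test

Condition (a) can be checked directly. Condition (b) may involve exponentially many cores, but the induction of Sect. 3.5 avoids listing them. Label each edge $jk$ by $(t_0(jk),\dots,t_m(jk))$, and allow one extra label $\bot$. Call a set of edges *uniform* if they all have the same label and this label is not $\bot$.

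---

**Algorithm 1** Decide whether the edges of every core are uniform

**Input:** A partitioned matrix $A$ with labeled edges.

1. If $r\le2$, return yes.
2. If $G(A)$ is not 2-connected, recurse on its 2-connected components, and return yes if and only if all calls do.
3. If $A$ has no join, return yes if and only if $A$ is balanced or its edges are uniform.
4. Find a join $(S,R)$ with $|S|$ smallest, and pick $j\in P$ and $k\in Q$. If $A[S+k]$ is not balanced and the edges meeting $S$ are not uniform, return no.
5. For each $l\in Q$, relabel $jl$ by $\bot$ if the edges from $P$ to $l$ are not uniform. Return the answer for $A[R+j]$.

---

**Theorem 2** *Algorithm 1 is correct. For rational data, losslessness can be decided in polynomial time.*

*Proof* Steps 1–3 follow from the definition of a core. If $A[S+k]$ is balanced, the sets $S+l$ $(l\in Q)$ contain no core. Otherwise they are cores with a common edge, and step 4 checks them and all cores inside them.

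By Lemma 3, the other cores lie in $R$ or come in families $\{U+j':j'\in P\}$ with $U\subseteq R$. The members of a family share an edge in $U$. So they are all uniform exactly when $U+j$ is uniform after relabeling.

There are $O(r)$ calls, each on a principal submatrix of the input. Balance is tested by comparing the ranges of the blocks and propagating signs along a spanning tree.

Joins are found as in [6]. For an ordered edge $(j,k)$, fix a nonzero entry $A_{ab}$ with $a\in C_j$ and $b\in C_k$. For distinct $j'\ne k$ and $k'\ne j$, draw an arc $j'\to k'$ if $A_{cd}A_{ab}\ne A_{cb}A_{ad}$ for some $c\in C_{j'}$ and $d\in C_{k'}$. A cut with $j\in S$ and $k\in R$ has rank one exactly when no arc leaves $S$.

For each third vertex $j''$, compute the set reachable from $\{j,j''\}$, and keep it if it omits $k$ and at least one other vertex. The smallest set kept, over all $(j,k,j'')$, is a smallest side of a join. □

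### 4.2 When the conditions fail

The two conditions fail with different severity. Let $\bar A_i$ be the off-diagonal part of $A_i$, so that $\phi_{\bar A_i}\le0$. Call a fraction $\rho$ *attainable* if, for every $Z\in\mathcal Z$, some $Y\in\mathcal Y(Z)$ satisfies $\bar A_i\bullet Y\le\rho\,\phi_{\bar A_i}(Z)$ for all $i$. Losslessness is the case $\rho=1$.

**Proposition 4** *Let $r\ge2$. If* (a) *holds, then $\rho=1/(r-1)$ is attainable, and no larger fraction is attainable for all such families. If* (a) *fails, then no $\rho>0$ is attainable.*

*Proof* For each pair $j<k$, minimize $A^{jk}\bullet Y^{jk}$ over the positive semidefinite matrices supported on blocks $j,k$ with diagonal blocks $Z^{jj},Z^{kk}$. Add the minimizers and divide by $r-1$. The result lies in $\mathcal Y(Z)$, and under (a) it attains $1/(r-1)$.

For sharpness, take the scalar case with $Z=I$ and one matrix $e_je_k^T+e_ke_j^T$ for each pair. Then $Y_{jk}\le-\rho$ for all $j\ne k$, and $e^TYe\ge0$ forces $\rho\le1/(r-1)$.

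If (a) fails, the proof of Lemma 1 provides a $Z$ for which two of the functions require opposite signs of the same scalar $y_{jk}$. □

## 5 Conclusions

Splitting the Hessians of a QCQP separately costs nothing, in the sense defined here, exactly when their off-diagonal parts are nonnegative multiples of one matrix on each pair of blocks and on each core. In all other cases there is a strictly feasible instance on which no splittings recover the SDP bound. On such an instance, no improvement to the procedure for choosing minimal elements can close the gap.

Algorithm 1 tests a given partition, and we do not know the complexity of finding a lossless partition with the smallest blocks. It would also be interesting to extend Theorem 1 to the overlapping blocks proposed in [4], and to Hermitian data, where phases take the place of signs.

## References

1. Anstreicher, K.M.: On convex relaxations for quadratically constrained quadratic programming. Math. Program. **136**, 233–251 (2012)
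2. Billionnet, A., Elloumi, S.: Using a mixed integer quadratic programming solver for the unconstrained quadratic 0-1 problem. Math. Program. **109**, 55–68 (2007)
3. Boland, N., Dey, S.S., Kalinowski, T., Molinaro, M., Rigterink, F.: Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. Math. Program. **162**, 523–535 (2017)
4. Burer, S., Kim, S., Kojima, M.: Faster, but weaker, relaxations for quadratically constrained quadratic programs. Comput. Optim. Appl. **59**, 27–45 (2014)
5. Colin de Verdière, Y.: Sur un nouvel invariant des graphes et un critère de planarité. J. Comb. Theory, Ser. B **50**, 11–21 (1990)
6. Cunningham, W.H.: Decomposition of directed graphs. SIAM J. Algebraic Discrete Methods **3**, 214–228 (1982)
7. Dong, H.: Relaxing nonconvex quadratic functions by multiple adaptive diagonal perturbations. arXiv:1403.5317 (2014)
8. Grone, R., Johnson, C., Sá, E., Wolkowicz, H.: Positive definite completions of partial Hermitian matrices. Linear Algebra Appl. **58**, 109–124 (1984)
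9. Harary, F.: On the notion of balance of a signed graph. Mich. Math. J. **2**, 143–146 (1953)
10. Kim, S., Kojima, M.: Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. Comput. Optim. Appl. **26**, 143–154 (2003)
11. Kojima, M., Kim, S., Arima, N.: Local-to-global exactness of SDP relaxations for sparse QCQPs. arXiv:2606.21823 (2026)
12. Nohra, C.J., Raghunathan, A.U., Sahinidis, N.V.: SDP-quality bounds via convex quadratic relaxations for global optimization of mixed-integer quadratic programs. arXiv:2106.13721 (2021)
13. Poljak, S., Rendl, F., Wolkowicz, H.: A recipe for semidefinite relaxation for (0,1)-quadratic programming. J. Glob. Optim. **7**, 51–73 (1995)
14. Sion, M.: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)
15. Sojoudi, S., Lavaei, J.: Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure. SIAM J. Optim. **24**, 1746–1778 (2014)
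16. Zheng, X., Sun, X., Li, D.: Nonconvex quadratically constrained quadratic programming: best D.C. decompositions and their SDP representations. J. Glob. Optim. **50**, 695–712 (2011)
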